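# ON THE EXACT REALIZATION OF STRONGLY MONOTONE ANALYTIC MAPS BY LINEAR LORENTZ CONE COMPLEMENTARITY PROBLEMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

□ *In this article, we study what is gained by posing linear complementarity problems over JB-algebras of finite rank instead of Euclidean Jordan algebras. A map on a convex body in $\mathbb R^n$ is realized by a strongly monotone linear complementarity problem if it is what remains when the conic variables are eliminated. We prove that a map has a realization with strictly complementary solutions if and only if it is strongly monotone and real analytic. It always suffices to use $n$ infinite-dimensional Lorentz cones and finitely many three-dimensional ones, and the number $n$ is optimal. A finite-dimensional realization of this kind exists exactly for the strongly monotone Nash maps. Both statements are cases of a classification valid for every number of infinite-dimensional factors. We also show that the finite-dimensional linear images of solution sets, for linear problems whose operator is strongly monotone plus compact, are exactly the globally subanalytic sets.*

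**Keywords** Analytic map; JB-algebra; Linear complementarity problem; Lorentz cone; Strong monotonicity; Subanalytic set.

**AMS Subject Classification** 90C33; 47H05; 17C65; 14P20.

## 1. MOTIVATION AND INTRODUCTION

Symmetric cone complementarity problems are usually posed in a Euclidean Jordan algebra. The nearest infinite-dimensional setting is a JB-algebra of finite rank, that is, the direct sum of a Euclidean Jordan algebra and finitely many infinite-dimensional spin factors. The cone of squares of a spin factor is the Lorentz cone of a real Hilbert space. Miao and Chen [12] asked what happens when one leaves the Euclidean class in this way. The work done so far shows that the standard tools survive. These include interior point methods [8], merit functions [4, 15], nonsmooth analysis of spectral functions [16], and growth estimates, error bounds and bounded level sets [12]. It leaves open which finite-dimensional problems can be written in the larger class but not in the smaller one. We answer this question for strongly monotone linear problems with strictly complementary solutions.

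Let $\mathbb V$ be a JB-algebra of finite rank with cone of squares $K$. Let $M$ be a bounded strongly monotone linear operator on $\mathbb R^n\oplus\mathbb V$, and let $q\in\mathbb R^n\oplus\mathbb V$. For every $x\in\mathbb R^n$, the system

$$
\begin{pmatrix}y\\ w\end{pmatrix}=M\begin{pmatrix}x\\ z\end{pmatrix}+q,\qquad z\in K,\quad w\in K,\quad \langle z,w\rangle=0 \tag{1}
$$

has a unique solution $(y,z,w)$. The map $x\mapsto y$ is a nonlinear Schur complement of $M$. We call (1) a *realization* of $F:D\to\mathbb R^n$ if $y=F(x)$ for all $x\in D$. The realization is *regular* if, in addition, $z+w\in\operatorname{int}K$ for all $x\in D$. A realization turns any complementarity problem for $F$ with a solution in $D$ into a strongly monotone linear one.

Let $D$ be a convex body. Our main result, Theorem 4.1, describes the maps having a regular realization with at most $k$ infinite-dimensional factors. They are the strongly monotone analytic maps defined by a nonsingular system of polynomial equations whose coefficients are analytic functions of $k$ of the unknowns. Thus each infinite-dimensional factor supplies exactly one transcendental variable. The extreme cases are as follows.

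- Over Euclidean Jordan algebras, the regularly realizable maps are exactly the strongly monotone *Nash* (analytic and semialgebraic) maps. Three-dimensional Lorentz cones suffice for all of them.
- Over JB-algebras of finite rank, they are exactly the strongly monotone *real analytic* maps, and $k=n$ suffices for all of them.

In particular, the nonlinear complementarity problems of a strongly monotone analytic map, over all closed convex cones and a bounded set of right-hand sides, are solved exactly by one strongly monotone linear operator. In Section 5, we compute the least possible $k$ on small balls from the geometry of the graph of $F$, and see that every value from $0$ to $n$ occurs. We also drop regularity, and characterize the finite-dimensional images of solution sets for compact perturbations of strongly monotone operators.

The closest earlier work is finite-dimensional. Eaves and Lemke [7] related linear complementarity problems on the orthant to piecewise linear systems. Juditsky and Nemirovski [11] introduced conic representations of monotone vector fields and a calculus that builds them from basic examples. For convex sets, Scheiderer [14], sharpening a theorem of Helton and Nie [10], proved that compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature are second-order cone representable. Our maps need not be gradients or semialgebraic, and $M$ must be strongly monotone in all the auxiliary variables. The last requirement is the main difficulty, since every cone added to control some variables brings new variables to be controlled. To our knowledge, Theorem 4.1 is new even for polynomial maps.

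We borrow two ideas. Passing from a factorization of a kernel to a linear model is the principle behind cone lifts [9] and Agler's "lurking isometry" argument [1]. The first half of the proof of Proposition 3.1, with Lemma 3.1, is a global version of Scheiderer's tensor decompositions [13, Proposition 3.5], [14, Lemma 3.12]. The Artin–Mazur theorem is also used in [14].

## 2. PRELIMINARIES

In this section, we fix notation, define the classes of maps that appear in the main theorem, and reduce realization to an identity between kernels. Throughout, $D\subset\mathbb R^n$ is compact and convex with nonempty interior. Hilbert spaces are real, linear and affine maps are continuous, and a prime denotes a derivative. For a map $f$ and two points $x,\bar x$ of its domain, we write $\Delta f:=f(x)-f(\bar x)$. Identities containing $\Delta$ are meant for all pairs of points. Thus $F$ is strongly monotone if $\langle\Delta x,\Delta F\rangle\ge\mu\|\Delta x\|^2$ for some $\mu>0$.

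A spin factor is a Hilbert space $\mathcal H=\mathbb R\oplus\mathcal X$ with the Jordan product

$$
(t,\xi)\circ(\bar t,\bar\xi)=\big(t\bar t+\langle\xi,\bar\xi\rangle,\ t\bar\xi+\bar t\xi\big).
$$

Its cone of squares is the Lorentz cone $\{(t,\xi)\mid t\ge\|\xi\|\}$. We regard a JB-algebra of finite rank as an orthogonal sum

$$
\mathbb V=\mathbb V_0\oplus\mathcal H_1\oplus\cdots\oplus\mathcal H_k,
$$

where $\mathbb V_0$ is a Euclidean Jordan algebra and the $\mathcal H_i$ are infinite-dimensional spin factors. Its cone $K$ is self-dual. With $\Pi_K$ the metric projection, the map $|s|:=2\Pi_K(s)-s$ is nonexpansive, and $|s|^2=s^2$. In a spin factor,

$$
|(t,\xi)|=(\tau,\theta\xi),\qquad \tau=\max\{|t|,\|\xi\|\},\qquad \theta=t/\tau, \tag{2}
$$

where $\theta:=0$ if $\tau=0$. The last three conditions in (1) are equivalent to $z+w=|z-w|$.

A *strict pair* on a set is a pair of $K$-valued maps $z,w$ with $\langle z,w\rangle=0$ and $z+w\in\operatorname{int}K$ at every point. It satisfies

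$$
-\langle\Delta z,\Delta w\rangle=\langle z(x),w(\bar x)\rangle+\langle z(\bar x),w(x)\rangle\ge0. \tag{3}
$$

Joining two strict pairs in the product of their cones adds the kernels (3). Multiplying $z$ by a positive constant scales the kernel. In a Lorentz cone, $z=\alpha(\|\xi\|,\xi)$ and $w=\beta(\|\xi\|,-\xi)$ form a strict pair whenever $\alpha,\beta>0$ and $\xi\ne0$. All pairs constructed below are built from pairs of this form.

We will use the following consequence of compactness, familiar from Finsler's lemma.

**(F)** If $f,g$ are continuous on a compact set, $g\ge0$, and $f>0$ wherever $g=0$, then $f+Cg>0$ for all large $C$.

A map is *analytic on $D$* if it extends to a real analytic map on an open neighborhood of $D$. It is *Nash on $D$* if some such extension has a semialgebraic graph. An *open box* is a product of open intervals, possibly unbounded.

**Definition 2.1.** Let $k\ge0$. An analytic map $F:D\to\mathbb R^n$ belongs to $\mathcal A_k(D)$ if there are analytic maps $\theta:D\to\mathbb R^k$ and $u:D\to\mathbb R^m$, an open box $\mathcal B\supset\theta(D)$, and a finite system $P(x,\theta,u,y)$ such that

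(a) $P$ is polynomial in $(x,u,y)$, with coefficients analytic in $\theta\in\mathcal B$;

(b) at $(x,\theta(x),u(x),F(x))$, for every $x\in D$, we have $P=0$ and the Jacobian of $P$ with respect to $(\theta,u,y)$ is injective.

Adding the equation $\theta_{k+1}=0$ shows that $\mathcal A_k(D)\subset\mathcal A_{k+1}(D)$.

**Lemma 2.1.**

(a) *$\mathcal A_0(D)$ consists of the Nash maps $D\to\mathbb R^n$.*

(b) *For $k\ge n$, $\mathcal A_k(D)$ consists of all analytic maps $D\to\mathbb R^n$.*

*Proof.* Let $U\supset D$ be the interior of a polytope, so close to $D$ that the maps involved extend to $U$.

(a) Let $F\in\mathcal A_0(D)$. By analytic continuation, Definition 2.1(b) holds on $U$ after shrinking $U$. By the implicit function theorem, the graph of $(u,F)$ is open in the semialgebraic set $\{P=0,\ x\in U\}$. It is also closed and connected. So it is a connected component, and hence semialgebraic.

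Conversely, let $F$ be Nash. The Artin–Mazur theorem [3, Theorem 8.4.4] gives a nonsingular $n$-dimensional algebraic set $X\subset\mathbb R^m$, a Nash diffeomorphism $u$ of $U$ onto an open subset of $X$, and a polynomial map $g$ with $g(u(x))=(x,F(x))$. Let $P$ consist of $g(u)-(x,y)$ and generators of the ideal of $X$. A vector $(\dot u,\dot y)$ in the kernel of the Jacobian has $\dot u=u'(x)\xi$ for some $\xi$, and $(\xi,F'(x)\xi)=(0,\dot y)$. Hence it is zero.

(b) Write $U=\{x\mid\ell_j(x)>0\text{ for all }j\}$ with affine $\ell_j$. The gradient $\Theta$ of $-\sum_j\log\ell_j$ is an analytic diffeomorphism of $U$ onto $\mathbb R^n$. Take the equations

$$
u_j\ell_j(x)=1,\qquad\theta=-\sum_ju_j\nabla\ell_j,\qquad y=F(\Theta^{-1}(\theta)).\qquad\square
$$

**Lemma 2.2.** *Let $F:D\to\mathbb R^n$, let $(z,w)$ be a strict pair on $D$, and let $\Xi$ map $D$ into a Hilbert space. Suppose that $x,F,z,w$ are affine functions of $\Xi$ and that*

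$$
\langle\Delta x,\Delta F\rangle+\langle\Delta z,\Delta w\rangle=\langle G\Delta\Xi,\Delta\Xi\rangle
$$

*for a bounded self-adjoint operator $G\succeq\eta I$ with $\eta>0$. Then $F$ has a regular realization over the cone of this pair.*

*Proof.* Write $(x,z)=A\Xi+a$ and $(F,w)=B\Xi+b$. Fix $x_0\in D$, and let $\mathcal E$ be the closed span of the vectors $v_x=\Xi(x)-\Xi(x_0)$. The quadratic form $\langle Av,Bv\rangle-\langle Gv,v\rangle$ vanishes at all $v_x$ and all $v_x-v_{\bar x}$. By polarization, it vanishes on $\mathcal E$. Hence $\langle Av,Bv\rangle\ge\eta\|v\|^2$ on $\mathcal E$.

It follows that $A$ is bounded below on $\mathcal E$, that $\mathcal R=A\mathcal E$ is closed, and that $M_0(Av):=Bv$ is bounded and strongly monotone on $\mathcal R$. Let $\Pi$ be the orthogonal projection onto $\mathcal R$, put $N=M_0\Pi$, and define

$$
M=N-N^*(I-\Pi)+(I-\Pi).
$$

Then $M=M_0$ on $\mathcal R$, and

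$$
\langle Mv,v\rangle=\langle M_0\Pi v,\Pi v\rangle+\|(I-\Pi)v\|^2\qquad\text{for all }v\in\mathbb R^n\oplus\mathbb V.
$$

So $M$ is strongly monotone. Choose $q$ so that $(F,w)=M(x,z)+q$ at $x_0$. Since $MAv_x=Bv_x$, this equality holds on all of $D$. □

To close this section, we recall that a set or map is *globally subanalytic*, or simply *definable*, if it is first-order definable from the real field and the restrictions to $[-1,1]^m$ of functions analytic on that cube. We use the following standard facts [5, 6].

- Every definable set has an existential definition.
- A definable set of positive measure has nonempty interior.
- Definable families of nonempty sets have definable selections.
- A definable map on an open set is analytic on a dense open subset.
- If $f$ is continuous and definable on $\mathbb R^m$ and has a zero, then on each bounded set $\operatorname{dist}(x,f^{-1}(0))\le C\|f(x)\|^\gamma$ for some $C>0$ and $\gamma\in(0,1]$ (the Łojasiewicz inequality).

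## 3. QUADRATIC INEQUALITIES AND THREE-DIMENSIONAL LORENTZ CONES

In this section, we carry out the finite-dimensional part of the construction. Two lemmas are needed. The first decomposes positive definite kernels.

**Lemma 3.1.** *Let $Z\subset\mathbb R^N$ be compact. Let $Q(x,\bar x)$ be a symmetric matrix with polynomial entries that is positive definite at each point of $Z\times Z$. Then $Q$ is a finite sum of terms $\alpha(x)\beta(\bar x)\xi\xi^T$, where $\xi$ is a constant vector and $\alpha,\beta$ are polynomials positive on $Z$.*

*Proof.* Choose $\eta>0$ with $Q_1:=Q-\eta I\succeq0$ on $Z\times Z$. Write

$$
Q_1=\sum_{j=1}^Jf_j(x)g_j(\bar x)\xi_j\xi_j^T
$$

with polynomials $f_j,g_j$ and unit vectors $\xi_j$. Take a finite continuous partition of unity on $Z$ with small supports, choose a point $x_a$ in each support, and approximate its members by polynomials $\rho_a$ positive on $Z$. Put $\hat f=\sum_af(x_a)\rho_a$. In this way, all $\hat f_j-f_j$ and $\hat g_j-g_j$ can be made arbitrarily small on $Z$. The matrix

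$$
\sum_j\hat f_j(x)\hat g_j(\bar x)\xi_j\xi_j^T=\sum_{a,b}\rho_a(x)\rho_b(\bar x)Q_1(x_a,x_b)
$$

has the required form.

The rest of $Q$ is $\eta I$ plus $2J$ terms $f(x)g(\bar x)\xi\xi^T$, where $(f,g)$ is $(f_j-\hat f_j,g_j)$ or $(\hat f_j,g_j-\hat g_j)$. Let $\kappa=\sqrt{\eta/(2J)}$. We can arrange that $\max_Z|f|\,\max_Z|g|<\kappa^2$. After moving a constant from one factor to the other, $|f|,|g|<\kappa$ on $Z$. Then

$$
\kappa^2I+f(x)g(\bar x)\xi\xi^T=\kappa^2(I-\xi\xi^T)+\frac12\sum_{\pm}(\kappa\pm f(x))(\kappa\pm g(\bar x))\,\xi\xi^T
$$

has the required form too. □

The second lemma resolves the circularity mentioned in the introduction. It controls all trigonometric polynomials of degree at most $J$ by a pair whose own components have degree at most $J$. For $\varphi,\bar\varphi\in\mathbb R^N$ and $m\in\mathbb Z^N$, put $|m|=\sum_j|m_j|$ and

$$
\chi_m=(\cos\langle m,\varphi\rangle,\sin\langle m,\varphi\rangle),\qquad
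\delta_m=\tfrac12\|\Delta\chi_m\|^2=1-\cos\langle m,\Delta\varphi\rangle .
$$

Degrees are measured by $|m|$. Let $\delta=\sum_{j=1}^N\delta_{e_j}$, where the $e_j$ are the coordinate vectors.

**Lemma 3.2.** *For every $J\ge1$, there are numbers $c_m>0$ and a strict pair $(z,w)$ in a finite product of three-dimensional Lorentz cones, whose components are trigonometric polynomials of degree at most $J$, such that*

$$
\delta+\langle\Delta z,\Delta w\rangle=\sum_{0<|m|\le J}c_m\delta_m .
$$

*Proof.* Let $\mathcal C$ be the convex cone generated by the kernels $-\langle\Delta z,\Delta w\rangle$ of all such pairs and by the $\delta_m$ with $|m|\le J$. Fix $j$ and $m$ with $|m|<J$. For $l=0,1,2$, put

$$
\lambda_l=\sqrt{2/3}\,\cos(\varphi_j-2\pi l/3),\qquad z_l=(1+\lambda_l)(1,\chi_m),\qquad w_l=(1-\lambda_l)(1,-\chi_m).
$$

This is a strict pair of degree at most $J$, and

$$
\sum_l\langle z_l(\varphi),w_l(\bar\varphi)\rangle=(3-\cos\Delta\varphi_j)\,\delta_m
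=3\delta_m+\delta_{e_j}-\tfrac12\delta_{m+e_j}-\tfrac12\delta_{m-e_j}.
$$

By (3), twice this kernel lies in $\mathcal C$. Hence $6\delta_m+2\delta-\delta_{m\pm e_j}\in\mathcal C$. Since $\delta_0=0$, induction on $|m|$ gives constants $C_m>0$ with $C_m\delta-\delta_m\in\mathcal C$ for $0<|m|\le J$. Summing over $m$ and dividing by $\sum C_m$ proves the lemma. □

**Proposition 3.1.** *Let $Z\subset\mathbb R^N$ be compact, let $h$ be a polynomial map vanishing on $Z$, and let $\Gamma$ be a quadratic form on $\mathbb R^N$. Suppose that*

(i) *$\Gamma(p-\bar p)>0$ for all distinct $p,\bar p\in Z$;*

(ii) *$\Gamma$ is positive definite on $\ker h'(p)$ for every $p\in Z$.*

*Then there are a map $g$ from $Z$ to a Euclidean space and a strict pair $(z,w)$ on $Z$, in a finite product of three-dimensional Lorentz cones, such that $p,z,w$ are affine functions of $g$ and*

$$
\Gamma(\Delta p)+\langle\Delta z,\Delta w\rangle=\|\Delta g\|^2 .
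$$

*Proof.* Choose $R$ with $|p_j|<R$ on $Z$ for all $j$. Put

$$
\varphi_j=\arccos(p_j/R)\in(0,\pi),\qquad\omega=(\cos\varphi_j,\sin\varphi_j)_{j\le N}\in\mathbb R^{2N}.
$$

Then $\hat Z=\omega(Z)$ is compact, and $p=L\omega$ for a linear map $L$. Let $\hat h$ consist of $h\circ L$ and the polynomials $\omega_{2j-1}^2+\omega_{2j}^2-1$. It vanishes on $\hat Z$. Since $\sin\varphi_j\ne0$, the map $L$ sends $\ker\hat h'(\omega)$ injectively into $\ker h'(p)$.

Define polynomial matrices in $(\omega,\bar\omega)$ by

$$
H=\int_0^1\hat h'(\bar\omega+t\Delta\omega)\,dt,\qquad W=\|\Delta\omega\|^2I-\Delta\omega\,\Delta\omega^T+H^TH .
$$

On $\hat Z\times\hat Z$, we have $W\succeq0$ and $W\Delta\omega=0$. The kernel of $W$ is $\mathbb R\Delta\omega$ if $\omega\ne\bar\omega$, and it is $\ker\hat h'(\omega)$ if $\omega=\bar\omega$. By (i) and (ii), the symmetric matrix $G$ of $\Gamma\circ L$ is positive definite on $\ker W$ in both cases. Apply (F) on the product of $\hat Z\times\hat Z$ and the unit sphere. It gives $C,\eta>0$ with $G+CW-\eta I\succ0$ on $\hat Z\times\hat Z$.

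Decomposing this matrix by Lemma 3.1 and evaluating it at $\Delta\omega$, we obtain

$$
\Gamma(\Delta p)-\eta\|\Delta\omega\|^2=\sum_l\alpha_l(\omega)\beta_l(\bar\omega)(\Delta v_l)^2, \tag{4}
$$

where the $v_l$ are linear forms in $\omega$ and the polynomials $\alpha_l,\beta_l$ are positive on $\hat Z$. The strict pairs

$$
z_l=\frac{\alpha_l}{2}(1+v_l^2,\ 1-v_l^2,\ 2v_l),\qquad w_l=\frac{\beta_l}{2}(1+v_l^2,\ v_l^2-1,\ -2v_l)
$$

satisfy $\langle z_l(\omega),w_l(\bar\omega)\rangle=\frac12\alpha_l(\omega)\beta_l(\bar\omega)(\Delta v_l)^2$. The left side of (4) is symmetric in the two points. So (3) gives

$$
\Gamma(\Delta p)+\sum_l\langle\Delta z_l,\Delta w_l\rangle=\eta\|\Delta\omega\|^2=2\eta\delta .
$$

The components of $p,z_l,w_l$ are trigonometric polynomials in $\varphi$. Let $J\ge1$ bound their degrees. Join the pairs $(z_l,w_l)$ with the pair of Lemma 3.2, scaling the kernel of the latter by $2\eta$. The desired identity then holds with $g=(\sqrt{\eta c_m}\,\chi_m)_{0<|m|\le J}$. Every trigonometric polynomial of degree at most $J$ is affine in $g$, which completes the proof. □

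## 4. REALIZATION OF STRONGLY MONOTONE MAPS

In this section, we prove the main theorem after three lemmas. The first shows that $k$ infinite-dimensional cones control all monomials in $k$ variables at once. For $\theta\in(-1,1)^k$ and $1\le i\le k$, put

$$
E_i=(\theta_1^{m_1}\cdots\theta_i^{m_i})_{m_1,\dots,m_i\ge0}\in\ell^2,\qquad
\nu_i=\|E_i\|=\prod_{j\le i}(1-\theta_j^2)^{-1/2},\qquad \sigma_i=\theta_i\nu_i .
$$

We write $E=E_k$ and $E_0=1$.

**Lemma 4.1.** *On every compact subset of $(-1,1)^k$, there is a strict pair $(z,w)$ in a product of $k$ infinite-dimensional Lorentz cones, linear in $(\nu,\sigma,E)$, such that*

$$
\langle\Delta z,\Delta w\rangle=\|\Delta E\|^2+\Gamma_1(\Delta\nu,\Delta\sigma)
$$

*for a quadratic form $\Gamma_1$ on $\mathbb R^{2k}$.*

*Proof.* Choose $\lambda>1$ with $\lambda|\theta_i|<1$ on the set for all $i$. For constants $\gamma_i>0$, put

$$
z_i=\gamma_i(1+\lambda\theta_i)(\nu_i,E_i),\qquad w_i=(1-\lambda\theta_i)(\nu_i,-E_i).
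$$

The entries of $E_i$ are those of $E_{i-1}$ together with those of $\theta_iE_i$. Hence $z_i,w_i$ are bounded linear functions of $(\nu,\sigma,E)$, and

$$
\|\Delta(\theta_iE_i)\|^2=\|\Delta E_i\|^2-\|\Delta E_{i-1}\|^2 .
$$

Therefore,

$$
\langle\Delta z_i,\Delta w_i\rangle=\gamma_i\Big[(\Delta\nu_i)^2-\lambda^2(\Delta\sigma_i)^2+(\lambda^2-1)\|\Delta E_i\|^2-\lambda^2\|\Delta E_{i-1}\|^2\Big].
$$

Take $\gamma_k=1/(\lambda^2-1)$ and $\gamma_{i-1}=\lambda^2\gamma_i/(\lambda^2-1)$. When we sum over $i$, the last two terms telescope to $\|\Delta E\|^2$. □

**Lemma 4.2.** *Let $a$ be an analytic map on an open box $\mathcal B\subset\mathbb R^k$, and let $X\subset\mathcal B$ be compact. There is an analytic diffeomorphism $\psi$ of $(-1,1)^k$ onto an open box between $X$ and $\mathcal B$ such that $a\circ\psi$ extends holomorphically to a neighborhood of the closed unit polydisk.*

*Proof.* Choose bounded open intervals $I_j$ with $X\subset\prod I_j$ and $\prod\bar I_j\subset\mathcal B$. For small $\rho>0$, the map $a$ extends holomorphically to the product of the rectangles $I_j+\mathrm i(-\rho,\rho)$. Let $f_j$ map the unit disk conformally onto the $j$th rectangle, with $f_j(0)$ real and $f_j'(0)>0$. By symmetry, $f_j$ maps $(-1,1)$ onto $I_j$. Take $\psi(\theta)=(f_j(r\theta_j))_j$ with $r<1$ close to $1$. □

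The third lemma goes in the opposite direction. It reduces a linear problem to finitely many unknowns.

**Lemma 4.3.** *Let $\mathbb V$ have $k$ infinite-dimensional factors. Let $M_0$ be a strongly monotone linear operator on $\mathbb V$, let $N:\mathbb R^n\to\mathbb V$ and $L:\mathbb V\to\mathbb R^m$ be linear, and let $q_0\in\mathbb V$. Then the problem*

$$
z\in K,\qquad w=M_0z+Nx+q_0\in K,\qquad\langle z,w\rangle=0 \tag{5}
$$

*has a unique solution $z(x)$, which is Lipschitz in $x\in\mathbb R^n$. The map $x\mapsto Lz(x)$ is definable. Moreover, there is a definable map $\theta:\mathbb R^n\to[-1,1]^k$ such that the graph of $Lz$ over each level set of $\theta$ is semialgebraic.*

*Proof.* The operator $T=(I+M_0)^{-1}(I-M_0)$ has norm less than $1$, because $\|(I+M_0)v\|^2-\|(I-M_0)v\|^2=4\langle M_0v,v\rangle$. In terms of $s=z-w$ and $c=z+w$, problem (5) reads

$$
s=Tc+A(x),\qquad c=|s|,
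$$

where $A(x)=-2(I+M_0)^{-1}(Nx+q_0)$. The contraction principle gives the first assertion.

Write $s=(s_0,(t_i,\xi_i)_{i\le k})$. For $\theta\in\mathbb R^k$, define $\Lambda_\theta s=(0,(0,\theta_i\xi_i)_{i\le k})$. Let $u=(c_0,(\tau_i,0)_{i\le k})$, which ranges over a finite-dimensional subspace of $\mathbb V$. By (2), we have $|s|=u+\Lambda_\theta s$ when

$$
c_0=|s_0|,\qquad\tau_i=\max\{|t_i|,\|\xi_i\|\},\qquad\theta_i=t_i/\tau_i\quad(\theta_i=0\text{ if }\tau_i=0). \tag{6}
$$

Fix $\rho>1$ with $\rho\|T\|<1$. For arbitrary $x,u$ and $\theta\in(-\rho,\rho)^k$, put

$$
s=(I-T\Lambda_\theta)^{-1}(Tu+A(x)),\qquad c=u+\Lambda_\theta s,\qquad z=\tfrac12(s+c). \tag{7}
$$

Then $s=Tc+A(x)$ identically. Under (7), the quantities $s_0$, $t_i$, $\|\xi_i\|^2$ and $Lz$ are polynomials in $(x,u)$ with coefficients analytic in $\theta$. For each $x$, conditions (6) and (7) have exactly one solution $(\theta,u)$ with $\theta\in[-1,1]^k$, and it gives $z=z(x)$. These conditions are definable in $(x,\theta,u)$, and they are semialgebraic when $\theta$ is fixed. □

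**Theorem 4.1.** *Let $D\subset\mathbb R^n$ be a convex body, $F:D\to\mathbb R^n$, and $k\ge0$. The following are equivalent.*

(a) *$F$ has a regular realization over a JB-algebra of finite rank with at most $k$ infinite-dimensional factors.*

(b) *$F$ is strongly monotone and belongs to $\mathcal A_k(D)$.*

(c) *$F$ has a regular realization over the product of $k$ Lorentz cones in $\mathbb R\oplus\ell^2$ and finitely many Lorentz cones in $\mathbb R^3$.*

*Proof.* Clearly (c) implies (a).

(a) ⇒ (b). We may assume that there are exactly $k$ such factors. If $\mu$ is a modulus of $M$, then (3) gives

$$
\langle\Delta x,\Delta F\rangle\ge\langle\Delta x,\Delta F\rangle+\langle\Delta z,\Delta w\rangle\ge\mu\|\Delta x\|^2 .
$$

The second row of (1) gives a problem of the form (5). With $s,c,z$ defined by (7), let $P=0$ consist of the first row of (1) and the equations

$$
c_0^2=s_0^2,\qquad\theta_i\tau_i=t_i,\qquad(1-\theta_i^2)(\tau_i^2-\|\xi_i\|^2)=0\qquad(1\le i\le k).
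$$

This is a square system in $(\theta,u,y)$. It satisfies Definition 2.1(a), and by (6) it holds at the solution for every $x\in\mathbb R^n$.

Fix $x\in D$. Let $(\dot\theta,\dot u,\dot y)$ lie in the kernel of the Jacobian, and let $\dot s,\dot c$ be the variations induced by (7). Then $\dot s=T\dot c$. The component of $c^2-s^2$ in $\mathcal H_i$ is

$$
\Big((1-\theta_i^2)(\tau_i^2-\|\xi_i\|^2)+(\theta_i\tau_i-t_i)(\theta_i\tau_i+t_i),\ \ 2(\theta_i\tau_i-t_i)\xi_i\Big),
$$

so we also have $c\circ\dot c=s\circ\dot s$. By regularity, $c\in\operatorname{int}K$, so Jordan multiplication by $c$ is invertible. The implicit function theorem, applied to $c^2=s^2$, shows that $|\cdot|$ is differentiable at $s$ and that its derivative sends $\dot s$ to $\dot c$. Since $|\cdot|$ is nonexpansive,

$$
\|\dot c\|\le\|\dot s\|\le\|T\|\,\|\dot c\| .
$$

Thus $\dot s=\dot c=0$, which gives $\dot u=0$ and $\dot y=0$. Finally, $\dot\theta_i\tau_i=0$ and $\tau_i>0$ give $\dot\theta=0$. The Jacobian is therefore invertible. The solution $(\theta,u,y)$ is continuous near $D$ by (6), so it is analytic near $D$ by the analytic implicit function theorem. Hence $F\in\mathcal A_k(D)$.

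(b) ⇒ (c). Let $\theta,u,P$ be as in Definition 2.1, and let $\mu$ be a modulus of $F$. Identities and inequalities for derivatives are obtained first in $\operatorname{int}D$, and then on $D$ by continuity.

If $k=0$, put $p(x)=(x,u(x),F(x))$. By Definition 2.1(b), $\ker P'(p(x))$ is the range of $p'(x)$. So Proposition 3.1 applies to $Z=p(D)$, $h=P$ and $\Gamma(\dot x,\dot u,\dot y)=\langle\dot x,\dot y\rangle$, and Lemma 2.2 gives (c). Now let $k\ge1$.

*Step 1. Separating the transcendental relation.* Let $a(\theta)$ be the vector of coefficients of $P$, so that $P=\tilde P(x,u,y,a(\theta))$ for a polynomial map $\tilde P$. By Lemma 4.2, after replacing $\theta$ by $\psi^{-1}\circ\theta$, we may assume that $\theta(D)\subset(-1,1)^k$ and that $a$ is holomorphic near the closed unit polydisk. Apply Lemma 4.1 on $\theta(D)$, and call the resulting pair $(\hat z,\hat w)$. We regard this pair and $\nu,\sigma,E$ as functions of $x$. Define the analytic map

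$$
p(x)=(x,\ \theta,\ u,\ F,\ a(\theta),\ \nu,\ \sigma),
$$

and denote the coordinates of its target space by $(x,\theta,u,y,b,\nu,\sigma)$. Let $h$ consist of the polynomials

$$
\tilde P(x,u,y,b),\qquad\nu_i^2\prod_{j\le i}(1-\theta_j^2)-1,\qquad\sigma_i-\theta_i\nu_i .
$$

Then $h$ vanishes on $p(D)$. For $x\in D$, we claim that

$$
h'(p(x))\dot p=0\ \text{ and }\ \dot b=a'(\theta(x))\dot\theta\quad\Longrightarrow\quad\dot p=p'(x)\dot x . \tag{8}
$$

Indeed, $\dot p-p'(x)\dot x$ satisfies the same linear equations and has zero $x$-component. Its $(\theta,u,y)$-components vanish by Definition 2.1(b). The remaining equations then make its $b$-, $\nu$- and $\sigma$-components vanish.

*Step 2. Choosing the quadratic form.* Since $p$ is Lipschitz on $D$, we can fix $\varepsilon>0$ so small that

$$
\Gamma_2(\dot p):=\langle\dot x,\dot y\rangle+\varepsilon\Gamma_1(\dot\nu,\dot\sigma)
$$

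satisfies $\Gamma_2(\Delta p)\ge\frac\mu2\|\Delta x\|^2$. Then also $\Gamma_2(p'(x)\dot x)\ge\frac\mu2\|\dot x\|^2$. By (8) and (F), there is $C>0$ such that

$$
\Gamma_2(\dot p)+C\|\dot b-a'(\theta(x))\dot\theta\|^2>0 \tag{9}
$$

on the compact set $\{(x,\dot p)\mid x\in D,\ \|\dot p\|=1,\ h'(p(x))\dot p=0\}$.

Let $a_J$ be the Taylor polynomial of $a$ at $0$ of degree $J$. The Taylor coefficients of $a$ are square summable, so

$$
r:=a(\theta)-a_J(\theta)=B_JE
$$

for linear maps $B_J$ with $\|B_J\|\to0$. Moreover, $a_J'\to a'$ uniformly on $\theta(D)$. Fix $J$ so large that $C\|B_J\|^2\le\varepsilon/2$ and that (9) remains true with $a_J$ in place of $a$.

*Step 3. Assembling the cones.* Consider the set $Z=\{(p(x),r(x))\mid x\in D\}$, the polynomial equations $h=0$ and $r-b+a_J(\theta)=0$, and the form $\Gamma=\Gamma_2(\dot p)+C\|\dot r\|^2$. By Step 2, both hypotheses of Proposition 3.1 hold. We obtain a map $g$ and a strict pair $(\tilde z,\tilde w)$ with

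$$
\langle\Delta x,\Delta F\rangle+\varepsilon\Gamma_1(\Delta\nu,\Delta\sigma)+C\|B_J\Delta E\|^2+\langle\Delta\tilde z,\Delta\tilde w\rangle=\|\Delta g\|^2 .
$$

Put $z=(\varepsilon\hat z,\tilde z)$ and $w=(\hat w,\tilde w)$. By Lemma 4.1,

$$
\langle\Delta x,\Delta F\rangle+\langle\Delta z,\Delta w\rangle=\|\Delta g\|^2+\big\langle(\varepsilon I-CB_J^*B_J)\Delta E,\Delta E\big\rangle .
$$

Here $\varepsilon I-CB_J^*B_J\succeq\frac\varepsilon2I$, and $x,F,z,w$ are affine in $\Xi=(g,E)$. Lemma 2.2 now gives (c). □

Combining Theorem 4.1 with Lemma 2.1 yields the two extreme cases.

**Corollary 4.1.** *Let $D\subset\mathbb R^n$ be a convex body and $F:D\to\mathbb R^n$.*

(a) *$F$ has a regular realization over a Euclidean Jordan algebra if and only if it is strongly monotone and Nash on $D$.*

(b) *$F$ has a regular realization over a JB-algebra of finite rank if and only if it is strongly monotone and analytic on $D$. In this case, $n$ infinite-dimensional factors suffice.*

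**Corollary 4.2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be analytic and strongly monotone, and let $\rho>0$. There are a finite product $K$ of Lorentz cones, a strongly monotone linear operator $M$, and a vector $q$ with the following property. For every closed convex cone $\mathcal K\subset\mathbb R^n$ and every $b$ with $\|b\|\le\rho$, the unique solution of*

$$
x\in\mathcal K,\qquad F(x)+b\in\mathcal K^*,\qquad\langle x,F(x)+b\rangle=0
$$

*is the first component of the unique solution of the linear complementarity problem on $\mathcal K\times K$ with data $M$ and $q+(b,0)$.*

*Proof.* Both problems are uniquely solvable by strong monotonicity and continuity. The solution $x$ satisfies $\mu\|x\|^2\le-\langle x,F(0)+b\rangle$. So it lies in the closed ball $D$ of radius $(\|F(0)\|+\rho)/\mu$ about $0$. Realize $F$ on $D$. Then $(x,z(x))$ solves the linear problem. □

## 5. THE NUMBER OF FACTORS AND THE STRUCTURE OF SOLUTION SETS

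In this section, we first give the number $k$ a geometric meaning. Let $F$ be analytic on $D$ and $0\le d\le n$. Call $x\in\operatorname{int}D$ a *$d$-algebraic point* if there is a polynomial map $Q:\mathbb R^{2n}\to\mathbb R^{2n-d}$ that vanishes at $(x,F(x))$, has surjective derivative there, and has all its nearby zeros on the graph of $F$. In other words, the graph contains a nonsingular $d$-dimensional algebraic germ through this point. Every point is $0$-algebraic.

In the interior of a closed ball contained in $D$, the $d$-algebraic points with a given bound on $\deg Q$ form a definable set. Thus the set of all $d$-algebraic points is a countable union of definable sets. Let $d(F)$ be the largest $d$ for which it has positive measure.

**Theorem 5.1.** *Let $F$ be analytic and strongly monotone on a convex body $D\subset\mathbb R^n$.*

(a) *Every realization of $F$ on a ball in $D$, regular or not, has at least $n-d(F)$ infinite-dimensional factors.*

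(b) *On some ball in $D$, the map $F$ has a regular realization with exactly $n-d(F)$ such factors.*

*Proof.* (a) Consider a realization with $k$ such factors, where we may assume $k<n$. On some smaller open ball $U$, the map $\theta$ of Lemma 4.3 is analytic and has constant rank $k_0\le k$. The graph of $F$ over a nonempty level set of $\theta|_U$ is a semialgebraic manifold $S$ of dimension $n-k_0$. Outside a semialgebraic subset of smaller dimension, $S$ coincides locally with the nonsingular part of its Zariski closure [3, Sections 2.8 and 3.3]. So almost every point of each level set is $(n-k_0)$-algebraic. Fubini's theorem gives $d(F)\ge n-k_0\ge n-k$.

(b) Let $d=d(F)$ and $k=n-d$. One of the definable sets above has positive measure, and hence contains an open set. On it, choose definably a polynomial map $Q_x$ as in the definition and a radius $\rho_x>0$, such that all zeros of $Q_x$ within distance $\rho_x$ of $(x,F(x))$ lie on the graph. Near some point $x_0$, the radius and the coefficients of $Q_x$ are analytic in $x$. Let $H$ be the derivative of $Q_{x_0}$ at $(x_0,F(x_0))$. Then

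$$
\ker H=\{(\xi,F'(x_0)\xi)\mid\xi\in X\}
$$

for a $d$-dimensional subspace $X\subset\mathbb R^n$. Let $A$ map $\mathbb R^k$ isomorphically onto a complement of $X$, and put

$$
P(x,\theta,y)=Q_{x_0+A\theta}(x,y).
$$

This gives $n+k$ equations in $(\theta,y)$. Differentiating $P(x_0+A\theta,\theta,F(x_0+A\theta))=0$ shows that their Jacobian at $(x_0,0,F(x_0))$ is

$$
(\dot\theta,\dot y)\mapsto H\big(-A\dot\theta,\ \dot y-F'(x_0)A\dot\theta\big).
$$

It is injective by the choice of $A$. The implicit function theorem gives an analytic solution $(\theta(x),y(x))$ near $x_0$, and $y(x)=F(x)$ because the radii are locally bounded below. Thus $F$ belongs to $\mathcal A_k$ on a ball about $x_0$, and Theorem 4.1 applies. □

**Remark.** For $0\le k\le n$, consider

$$
F(x)=(e^{x_1},\dots,e^{x_k},x_{k+1},\dots,x_n).
$$

This map is strongly monotone on $D$ and belongs to $\mathcal A_k(D)$. The graph of the exponential function has no infinite semialgebraic subset. So $x_1,\dots,x_k$ take finitely many values on any semialgebraic subset of the graph of $F$, and $d(F)=n-k$. Hence $F$ needs exactly $k$ infinite-dimensional factors. The classes in Theorem 4.1 therefore increase strictly up to $k=n$, and the number $n$ in Corollary 4.1(b) is optimal even if regularity is not required.

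Next, we turn to problems with many solutions. Let $\operatorname{SOL}(M,q)$ be the set of $z\in K$ with $Mz+q\in K$ and $\langle z,Mz+q\rangle=0$. In a Euclidean Jordan algebra, this set is semialgebraic.

**Theorem 5.2.** *A set $X\subset\mathbb R^n$ is globally subanalytic if and only if $X=L(\operatorname{SOL}(M,q))$ for some JB-algebra $\mathbb V$ of finite rank, some $q\in\mathbb V$, a linear map $L:\mathbb V\to\mathbb R^n$, and a linear operator $M$ on $\mathbb V$ that is the sum of a strongly monotone and a compact linear operator.*

*Proof.* Let $M$ be as stated. Approximating the compact part by an operator of finite rank, write $M=M_0+N_1N_2$, where $M_0$ is strongly monotone, $N_2:\mathbb V\to\mathbb R^m$ and $N_1:\mathbb R^m\to\mathbb V$. Let $z(x)$ solve (5) with $N=N_1$ and $q_0=q$. Then

$$
\operatorname{SOL}(M,q)=\{z(x)\mid x=N_2z(x)\}. \tag{10}
$$

Its image under $L$ is definable by Lemma 4.3.

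Conversely, take an existential definition of $X$ and introduce new variables for its subterms. This writes $X$ as a projection of a set given by a semialgebraic condition and finitely many conditions

$$
y=f(v),\qquad v\in[-1,1]^m, \tag{11}
$$

with $f$ analytic on the cube. Every semialgebraic set is a projection of an algebraic set. With further variables, the semialgebraic condition can therefore be replaced by affine equations and equations $b=t^2$.

We express both kinds of nonlinear condition by problems (5) and finitely many affine scalar constraints. For (11), realize the map $v\mapsto\lambda v+f(v)e_1$, which is strongly monotone on the cube for large $\lambda$. The first row of (1) then gives $f(v)$ as an affine function of $(v,z)$. For $b=t^2$, take $z$ and $w=z+(0,2b-2,-4t)$ to be complementary in the Lorentz cone of $\mathbb R^3$, and impose $z=(1+b,1-b,2t)$. Here $\langle z,w\rangle=4(b-t^2)$, and both vectors lie in the cone when $b=t^2$.

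Finally, write each free variable as a difference of two nonnegative variables, each complementary to the zero function. Write each affine equation as two inequalities, and make each inequality complementary to a new nonnegative variable that occurs nowhere else. The result is a linear complementarity problem whose solution set has $X$ as a linear image. Its operator differs from a block diagonal strongly monotone operator by one of finite rank. □

As a consequence, an error bound of Hölder type remains true without the strong monotonicity assumed in [12, Proposition 4.1], provided the map is affine and of the above kind. Recall that

$$
\phi_{\rm NR}(z,w)=z-\Pi_K(z-w),\qquad\phi_{\rm FB}(z,w)=(z^2+w^2)^{1/2}-z-w .
$$

**Corollary 5.1.** *Let $M$ be as in Theorem 5.2, and suppose that $\operatorname{SOL}(M,q)\ne\emptyset$. For every bounded subset of $\mathbb V$, there are $C,\gamma>0$ such that, on this subset,*

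$$
\operatorname{dist}(z,\operatorname{SOL}(M,q))\le C\|\phi_{\rm FB}(z,Mz+q)\|^\gamma .
$$

*Proof.* By [2] and [12, Theorem 3.1], applied to each summand, $(2-\sqrt2)\|\phi_{\rm NR}\|\le\|\phi_{\rm FB}\|$. So it suffices to consider $r=\|\phi_{\rm NR}(z,Mz+q)\|$. In the notation of (10), put $x=N_2z$. Then $r$ is also the natural residual at $z$ of the strongly monotone problem (5) with parameter $x$. The estimate [12, (10)], whose proof applies to $K$ unchanged, gives $\|z-z(x)\|\le C_1r$. Hence $\|x-N_2z(x)\|\le C_2r$.

By Lemma 4.3 and the Łojasiewicz inequality, there is $x^*=N_2z(x^*)$ with $\|x-x^*\|\le C_3r^\gamma$, where $0<\gamma\le1$. Since $z(\cdot)$ is Lipschitz and $r$ is bounded, the result follows from (10). □

## 6. CONCLUDING REMARKS

We have classified the maps on a convex body that are realized by strongly monotone linear complementarity problems with strictly complementary solutions, for every number of infinite-dimensional spin factors. Passing from Euclidean Jordan algebras to JB-algebras of finite rank replaces Nash maps by analytic maps, one variable for each factor.

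The realizations cannot in general be extended to all of $\mathbb R^n$. For example, $x+\frac12\sin x$ is not globally subanalytic, so by Lemma 4.3 it has no realization on the whole line. Our proof gives no estimate for the number of three-dimensional cones or for the condition number of $M$, and both would matter for solution methods. It also remains open which Lipschitz, strongly monotone, globally subanalytic maps have a realization when regularity is not required.
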